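# Identification Beyond the Square-Root Law: Semantic Effective Secrecy over Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification over a finite-dimensional quantum wiretap channel is studied under semantic effective secrecy in the covert regime. For every message, the warden's state must be within relative entropy $\delta$ of the state produced by a pure idle input, which no other input imitates exactly. We show that $n$ channel uses can identify $M$ messages with $\log\log M$ of order $\sqrt{n\delta}\log n$, without a key or shared entanglement, on channels that transmit only $O(\sqrt{n\delta})$ covert bits. For a warden who holds the whole environment, we determine the leading term of $\log\log M$ for every channel in this regime, given an entangled key of negligible relative length. This term is the entanglement-assisted capacity expression under the covertness constraint. Degradable channels that satisfy a regularity condition obey a keyless dichotomy: the same term is achieved if the quantum capacity is positive, and $M$ is bounded otherwise.

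## I. Introduction

In identification, the receiver Bob asks only whether Alice sent one particular message of his choice. The number $M$ of messages can then grow doubly exponentially in the block length $n$. On a classical memoryless channel, the optimal growth rate of $\log\log M$ is the transmission capacity [2], [3]. Secrecy does not reduce this rate if the secrecy capacity is positive [4], [5].

Ibrahim et al. [1] added stealth. They required that, for every message, the output of the warden Willie be close to a reference distribution. This semantic form of effective secrecy [6] hides both the message and the act of sending it. They bounded the capacity of classical channels and determined it for more capable ones, where it equals the rate of stealthy transmission. They also observed that zero capacity leaves room for slower growth, as in covert communication, where the reference is the output of an idle sender.

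Covert communication typically obeys a square-root law: $O(\sqrt n)$ bits can be sent in $n$ channel uses [7]–[11]. For binary-input classical channels, Zhang and Tan [12] proved that identification obeys this law too, with the same constant as transmission. An extra factor $\log n$ is known to arise if Bob has outputs that the idle input never produces [8], or if the users share a large supply of entanglement [13], [14].

We show that identification over quantum channels gains this factor without either advantage. On the qubit excitation channel with parameter $0<\gamma<1/2$, against a warden who holds the environment, optimal keyless codes satisfy
$$\log\log M\sim\sqrt{\frac{1-\gamma}{2\gamma}}\;\sqrt{n\delta}\,\log n .$$
Transmission over the same channel is limited to $O(\sqrt{n\delta})$ bits. The same bound holds for $\log\log M$ if the channel inputs are not entangled with each other.

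More generally, under the two assumptions of Section II-B, we find the leading term of $\log\log M$ when a relatively negligible entangled key is available. For regular channels we evaluate this term and give conditions under which the key can be dropped.

The closest earlier results concern positive rates without stealth. Winter [15] discovered that identification can outperform transmission on quantum channels, and he studied shared entanglement in [16]. Hayden and Winter [17] achieved the quantum mutual information for inputs of positive coherent information, using random codes that the environment forgets. Singh [18] proved that the entanglement-assisted capacity is an upper bound. These capacity theorems have $o(n)$ error terms, which leave the covert scale undetermined.

Our code combines the random states of [15], [17] with the nearly pure inputs of [13], [14]. Separate typical projectors for Bob and the environment would cost as much as the available coherent information, so we use a single joint projector. Our converse samples and then discretizes, as in [3], [19]. It reaches the covert scale through a matrix version of Bonami's fourth-moment induction [20].

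Sections II and III give the model and the codes. Section IV states the results, Section V treats examples, and Section VI contains the proofs. Section VII discusses what remains open.

## II. Background and Preliminaries

### A. Notation and Information Measures

Hilbert spaces are finite-dimensional and logarithms are natural. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, $\|\cdot\|_p$ for the Schatten norms, and $F(\omega,\beta)=\|\sqrt\omega\sqrt\beta\|_1$. For a vector $v$, a marginal of $|v\rangle\langle v|$ is denoted by a subscript, as in $v_B$. Standard facts about these quantities are in [21].

For $\Theta>0$ let $\|X\|_\Theta=\|\Theta^{-1/4}X\Theta^{-1/4}\|_2$. Hölder's inequality gives
$$\|X\|_1\le\sqrt{\operatorname{tr}\Theta}\;\|X\|_\Theta .\tag{1}$$
We also use Bernstein's inequality [22, Ch. 2]. If $U_i\ge-b$ are independent, $b\geq 0$, and $\sum_i\mathbb EU_i^2\le v$, then
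$$\Pr\Big\{\sum_i(U_i-\mathbb EU_i)\le-t\Big\}\le\exp\Big(-\frac{t^2}{2(v+bt/3)}\Big).\tag{2}$$

### B. Channels

A channel is an isometry $V:A\to B\otimes E$, used $n$ times independently. Bob receives $B$. Willie receives the output $Z$ of a fixed channel acting on the environment $E$. He is a *full warden* if $Z=E$.

The outputs for an input operator $\rho$ are $\rho_B,\rho_E,\rho_Z$. The idle input is a unit vector $|0\rangle$, with outputs $\sigma_B,\sigma_E,\sigma_Z$. Throughout the paper we assume the following.

- **(A1)** $\sigma_E$ has full rank and $\dim A\ge2$.
- **(A2)** The only input state with $\rho_Z=\sigma_Z$ is $|0\rangle\langle0|$.

For a full warden, the rank condition costs no generality. Finite divergence from $\sigma_E^{\otimes n}$ confines every input letter to $\{a:Va\in B\otimes\operatorname{supp}\sigma_E\}$, so we may shrink $A$ and $E$ accordingly. The assumptions then say that communication is not impossible and that covertness is not free. For a weaker warden, (A1) is a restriction. By (A1) we may take $\sigma_Z>0$.

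The coherent information and the mutual information of an input state are
$$I_c(\rho)=H(\rho_B)-H(\rho_E),\qquad I(\rho)=H(\rho)+I_c(\rho).$$
The maximum of $I$ is the entanglement-assisted capacity. The quantum capacity is positive exactly when some input on some block length has positive coherent information [21].

The channel is *degradable* if some channel maps $\rho_B$ to $\rho_E$ for all $\rho$, and *antidegradable* in the opposite case. It satisfies the *support condition* if $\operatorname{supp}\rho_B\subseteq\operatorname{supp}\sigma_B$ for all $\rho$. In that case we take $\sigma_B>0$ and define
$$J=V^\dagger(\mathbb 1\otimes\log\sigma_E-\log\sigma_B\otimes\mathbb 1)V .$$
The Schmidt decomposition of $V|0\rangle$ shows that $J|0\rangle=0$.

### C. Stealth and Covertness

Fix a bounded sequence $\delta_n>0$ with $\log\delta_n=o(\log n)$. It may be constant, or it may tend to zero as in [1]. Define
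$$\mathcal F_n=\{\rho: D(\rho_Z\|\sigma_Z)\le\delta_n/n\},\qquad \Phi_n=n\max_{\rho\in\mathcal F_n}I(\rho).$$
For small traceless Hermitian $X$,
$$D(\sigma_Z+X\|\sigma_Z)=\tfrac12\|X\|_*^2+O(\|X\|_*^3),\qquad \|X\|_*^2=\int_0^\infty\operatorname{tr}\big[(X(\sigma_Z+s)^{-1})^2\big]\,ds.\tag{3}$$

Let $\mathcal T$ be the set of states supported on $|0\rangle^\perp$, and let $\Pi_0$ project onto $\operatorname{supp}\sigma_B$. For $\tau\in\mathcal T$ put
$$f(\tau)=\operatorname{tr}(\mathbb 1-\Pi_0)\tau_B,\qquad q(\tau)=\min_{u\perp|0\rangle}\big\|\big(\tau-|0\rangle\langle0|+|u\rangle\langle0|+|0\rangle\langle u|\big)_Z\big\|_* .$$
Thus $q(\tau)$ measures how visible $\tau$ is after Alice has compensated for it by a small rotation of the idle vector. It is a distance to a subspace, hence continuous.

**Definition 1.** The channel is *regular* if $q>0$ on $\mathcal T$.

Regularity holds whenever $X\mapsto X_Z$ is injective. It also holds for every qubit input. Indeed, if the operator in parentheses had zero output, adding a small multiple of it to $|0\rangle\langle0|$ would give a qubit state violating (A2).

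## III. Code Classes

An *entangled key* of size $\kappa$ is a maximally entangled state of two $\kappa$-dimensional systems. Alice holds one, and Bob holds the other, $K$. A code is *keyless* if $\kappa=1$.

**Definition 2 (Effectively secret identification (ESID) code).** An $(M,n,\kappa\,|\,\lambda,\delta)$-ESID code assigns to each message $m\le M$ a channel from Alice's key system to $A^n$ and a test $0\le\Lambda_m\le\mathbb 1$ on $KB^n$. With $\omega_m$ the resulting state on $KA^n$, we require for all $m\ne m'$
$$\operatorname{tr}\Lambda_m\omega_{m,KB^n}\ge1-\lambda,\qquad \operatorname{tr}\Lambda_m\omega_{m',KB^n}\le\lambda,\qquad D(\omega_{m,Z^n}\|\sigma_Z^{\otimes n})\le\delta .$$

As in [1], the last condition bounds Willie's information about the message by $\delta$ for every prior. We always take $\delta=\delta_n$, and we call a code sequence *reliable* if $\lambda\to0$.

**Definition 3 (Covert transmission code).** The encoders are as above, $\sum_m\Lambda_m\le\mathbb 1$, and the average decoding error is at most $\lambda$. The users may also share an unlimited classical secret key. The divergence constraint applies only to Willie's state averaged over the message and that key.

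**Definition 4 (Capacities).** A rate $R>0$ is achievable if a reliable sequence of ESID codes has $\log\log M\ge(R-o(1))\sqrt{n\delta_n}\log n$. The supremum of achievable rates is $\mathsf C$ for keyless codes, and $\mathsf C^{\rm key}$ for codes with $\log\kappa=o(\sqrt{n\delta_n}\log n)$. It is zero if no positive rate is achievable.

## IV. Results

All statements assume (A1) and (A2). Their proofs are in Section VI. The first theorem needs no other assumption on the channel.

**Theorem 1.** *There is a reliable sequence of ESID codes with $\log\kappa=o(\Phi_n)$ and*
$$\log\log M\ge(1-o(1))\,\Phi_n .$$
*Conversely, every reliable sequence with $\log\kappa=o(\Phi_n)$ satisfies $\log\log M\le(1+o(1))\,\Phi_n$.*

For regular channels, the formula becomes explicit and the key can often be removed.

**Theorem 2.** *For a regular channel,*
$$\mathsf C^{\rm key}=\max_{\tau\in\mathcal T}\frac{1+f(\tau)}{\sqrt2\,q(\tau)},$$
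*and this rate is achieved with $\log\kappa=O(\sqrt{n\delta_n})$. Without a key,*
$$\mathsf C\ge\frac{1+f(\tau)}{\sqrt2\,q(\tau)}\qquad\text{for all }\tau\in\mathcal T_+ .$$
*Here $\mathcal T_+=\{\tau\in\mathcal T:\operatorname{tr}\tau J>0\}$ under the support condition, and $\mathcal T_+=\{\tau\in\mathcal T:f(\tau)>0\}$ otherwise.*

The restriction to $\mathcal T_+$ plays the role of the constraint $I(U;Y)\ge I(U;Z)$ in [1]. For degradable channels it yields a dichotomy like that of [4].

**Corollary 1.** *Let the channel be regular.*

1. *If the support condition fails, then $\mathsf C=\mathsf C^{\rm key}$.*
2. *If the channel is degradable with positive quantum capacity, then $\mathsf C=\mathsf C^{\rm key}$.*
3. *If the warden is full, and the channel is antidegradable or degradable with zero quantum capacity, then reliable keyless ESID codes have bounded $M$.*

The next theorem separates these rates from transmission, even when the transmission code uses entangled inputs.

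**Theorem 3.**

1. *Reliable covert transmission codes with $\log\kappa=o(\Phi_n)$ satisfy $\log M\le(\frac12+o(1))\Phi_n$.*
2. *On a regular channel with the support condition, reliable covert transmission codes satisfy $\log M\le O(\sqrt{n\delta_n})+\log\kappa$.*
3. *On such a channel, reliable keyless ESID codes whose states $\omega_m$ are mixtures of product states satisfy $\log\log M\le O(\sqrt{n\delta_n})$.*

Finally, the order of the key in Theorem 2 cannot be reduced in general.

**Proposition 1.** *Suppose that a channel $\mathcal D$ maps $\rho_Z$ to $\rho_B$ for all $\rho$, and that $\|\mathcal D(X)\|_{\sigma_B}\le s\|X\|_{\sigma_Z}$ for all traceless $X$ and some $s<1$. Then reliable ESID codes satisfy $\log\log M\le O((1+\log\kappa)\log n)$.*

## V. Examples

In all examples, the warden is full.

### A. The Excitation Channel

This channel, studied in [11], is amplitude damping with the unstable level as the idle input. For $0<\gamma<1$,
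$$V|0\rangle=\sqrt{1-\gamma}\,|0\rangle_B|0\rangle_E+\sqrt\gamma\,|1\rangle_B|1\rangle_E,\qquad V|1\rangle=|1\rangle_B|0\rangle_E .$$
Here $\sigma_B=\sigma_E=\operatorname{diag}(1-\gamma,\gamma)$, and the channel acts as follows.

| Input | Bob | Willie |
|---|---|---|
| $\lvert1\rangle\langle0\rvert$ | $\sqrt{1-\gamma}\,\lvert1\rangle\langle0\rvert$ | $\sqrt\gamma\,\lvert0\rangle\langle1\rvert$ |
| $\lvert1\rangle\langle1\rvert-\lvert0\rangle\langle0\rvert$ | $(1-\gamma)\operatorname{diag}(-1,1)$ | $\gamma\operatorname{diag}(1,-1)$ |

The only element of $\mathcal T$ is $\tau=|1\rangle\langle1|$. Diagonal and off-diagonal operators are orthogonal for $\|\cdot\|_*$, so $u=0$ is optimal and $q(\tau)^2=\gamma/(1-\gamma)$. Moreover, $f(\tau)=0$ and $\operatorname{tr}\tau J=\log\frac{1-\gamma}\gamma$. The channel is antidegradable for $\gamma\ge1/2$ [21]. Hence
$$\mathsf C^{\rm key}=\sqrt{\frac{1-\gamma}{2\gamma}},\qquad \mathsf C=\begin{cases}\mathsf C^{\rm key},&\gamma<1/2,\\0,&\gamma\ge1/2.\end{cases}$$
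For $\gamma>1/2$, the table shows that Proposition 1 applies with $s^2=(1-\gamma)/\gamma$. A key length $\log\kappa$ of order $\sqrt{n\delta_n}$ is then necessary and sufficient for a positive rate.

A dimension count explains the gain informally. A codeword is a random superposition of strings with $w\asymp\sqrt n$ ones. If the channel excites $k\approx\gamma n$ further letters, Bob's space has dimension $\binom n{k+w}$, while his state has rank at most $\binom nk$. For $\gamma<1/2$ the ratio is $e^{\Theta(w)}$. This ratio limits how many states Bob can tell apart at once. To test for a single state, he only needs it to be large. The size of $\log M$ is then governed by the input dimension $\binom nw=e^{(1/2+o(1))w\log n}$.

### B. Qubit Channels with a Qubit Environment

Let $A,B,E$ be qubits satisfying (A1) and (A2), and let $\tau=|1\rangle\langle1|$. The channel is regular and satisfies the support condition. It is degradable or antidegradable [23], and
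$$\operatorname{tr}\tau J=D(\tau_B\|\sigma_B)-D(\tau_E\|\sigma_E).$$
If this number is positive, then $\mathsf C=1/(\sqrt2\,q(\tau))$. Otherwise, the proof of Corollary 1 shows that $M$ is bounded. This determines the keyless capacity of the whole class.

## VI. Proofs

Put $d=\dim(B\otimes E)$. Implicit constants may depend on the channel, on $\sup_n\delta_n$, and on a parameter $\eta$ once it has been fixed. The block length is taken large.

### A. Inputs Near the Idle State

For $\rho$ near $|0\rangle\langle0|$, write $\rho=(1-x)\psi+x\rho'$. Here $1-x$ is the largest eigenvalue, $\psi=|\psi\rangle\langle\psi|$ is its eigenprojector, and $\rho'$ is a state.

The states $\psi_B$ and $\psi_E$ have the same nonzero spectrum. By (A1), $\psi_B$ has rank $\dim E$. Let $\Pi$ project onto its support, and put
$$y=\operatorname{tr}(\mathbb 1-\Pi)\rho_B\le x .$$
Since $\|\rho_B-\psi_B\|_\infty\le x$, the state $\rho_B$ has $\dim E$ *large* eigenvalues, each within $x$ of one of $\psi_B$. The remaining *small* eigenvalues are at most $x$; call their sum $y'$. Some constant $\mu>0$ bounds from below the large eigenvalues and all eigenvalues of $\rho_E$ and $\psi_E$.

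Measure $V\rho V^\dagger$ in the eigenbases of $\rho_B$ and $\rho_E$. Let $b,z$ be the eigenvalues obtained and let $U=\log(z/b)$. Then $\mathbb EU=I_c(\rho)$ and $U\ge\log\mu$.

**Lemma 1.** *Uniformly near $|0\rangle\langle0|$, we have $y=y'+O(x^2)$ and*
$$H(\rho)=x\log\tfrac1x+O(x),\qquad I_c(\rho)=y\log\tfrac1x+O(x).$$
*Both $\operatorname{tr}\rho\log^2\rho$ and $\mathbb EU^2$ are $O(x\log^2x)$.*

*Proof.* Let $P$ be the spectral projector of the large eigenvalues of $\rho_B$. A Cauchy integral around $[\mu,1]$ shows that $P-\Pi$ and $P\log\rho_B-\Pi\log\psi_B$ are $O(x)$. Ky Fan's principle gives $y'\le y$. Conversely,
$$y'\ge x\operatorname{tr}(\mathbb 1-P)\rho'_B=y-O(x^2).$$

For $0\le a\le x$ we have $-a\log a=a\log(1/x)+O(x)$ and $a\log^2a\le x\log^2x$. The large eigenvalues of $\rho_B$ contribute $H(\psi_B)+O(x)$ to its entropy, and $H(\rho_E)=H(\psi_B)+O(x)$. This proves both expansions and the first moment bound. It also shows that small $b$ contribute $O(x\log^2x)$ to $\mathbb EU^2$.

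Large $b$ contribute $\operatorname{tr}V\rho V^\dagger G^2$, where $G=P\otimes\log\rho_E-P\log\rho_B\otimes\mathbb 1$. The bounded operator $G$ is within $O(x)$ of $\Pi\otimes\log\psi_E-\Pi\log\psi_B\otimes\mathbb 1$, which annihilates $V|\psi\rangle$. So this contribution is $O(x)$. ∎

By (A2) and compactness, $\mathcal F_n$ shrinks to $|0\rangle\langle0|$. Define
$$g=\max_{\rho\in\mathcal F_n}(x+y),\qquad L=ng,\qquad \ell=\log(1/g).$$
Then $\ell\to\infty$. Applying (3) to $(1-s)|0\rangle\langle0|+s\tau$ with $\tau\in\mathcal T$ gives $L\ge c\sqrt{n\delta_n}$ for some $c>0$. Since $x\log(g/x)\le g$, Lemma 1 yields $I(\rho)=(x+y)\ell+O(g)$ on $\mathcal F_n$. Therefore
$$\Phi_n=L\ell+O(L).\tag{4}$$

### B. Proof of Theorem 1: Direct Part

**Lemma 2.** *Let $\rho=\rho_n$ satisfy $D(\rho_Z\|\sigma_Z)\le(1-\frac1n)\delta_n/n$ and $nx\ge n^{1/3}$. Put $t=(nx)^{2/3}$. For large $n$ there is an ESID code with*
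$$\lambda=2/n,\qquad \kappa=\lceil e^{2t-nI_c(\rho)}\rceil,\qquad \log\log M\ge nI(\rho)-4t .$$
*In particular, the code is keyless if $nI_c(\rho)\ge2t$.*

*Proof.* Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$.

*1) Codebook generation.* Let $R$ be a system that Alice discards, of dimension $r=\max\{1,\lfloor e^{nI_c-2t}\rfloor\}$. Put $h=nH(\rho)-t$ and $W=e^hr\kappa$. Then
$$\log(r/\kappa)\le nI_c-2t,\qquad W\ge\tfrac12e^{nI(\rho)-3t}.\tag{5}$$

Write the spectral decompositions
$$\rho_B^{\otimes n}=\sum_jb_jP_j,\qquad \zeta:=\rho_E^{\otimes n}=\sum_kz_kQ_k$$
over distinct positive eigenvalues. Each has at most $\nu=(n+1)^d$ terms.

Let $S$ be the spectral projector of $\rho^{\otimes n}$ for the eigenvalues at most $e^{-h}$. Let $T$ be the sum of the projectors $P_j\otimes Q_k$ with
$$b_j/\kappa\le e^{-t}z_k/r .\tag{6}$$
Under the input $\rho^{\otimes n}$, each of $S$ and $T$ fails only if a sum of independent variables falls $t$ below its mean. By (2) and Lemma 1, both failure probabilities are at most $\varepsilon=\exp(-cn^{1/9}/\log^2n)$ for some $c>0$, which is negligible.

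Draw $M_0=\lceil e^{W/(10n)}\rceil$ independent circular complex Gaussian vectors $v_m\in R\otimes K\otimes A^n$ with covariance
$$\Sigma=\frac{\mathbb 1_{RK}}{r\kappa}\otimes S\rho^{\otimes n}.$$
Thus $\|\Sigma\|_\infty\le1/W$. We identify inputs with their images under $V^{\otimes n}$.

*2) Identifier.* Let $\Lambda_m$ be the sum over $j$ of the support projectors of $(P_jTv_m)_{KB^n}$. The $j$th summand lies under $P_j$, so $\Lambda_m$ is a projector.

For fixed $j$, at most $e^{-t}\kappa/(rb_j)$ eigenvalues of $\zeta$, counted with multiplicity, satisfy (6). The $j$th summand therefore has rank at most $e^{-t}\kappa/b_j$. Consequently,
$$\operatorname{tr}\Lambda_m\Sigma\le\operatorname{tr}\Lambda_m\Big(\frac{\mathbb 1_K}\kappa\otimes\rho_B^{\otimes n}\Big)\le\nu e^{-t}.\tag{7}$$

*3) Missed-identification error.* Since $\Lambda_mTv_m=Tv_m$,
$$\mathbb E\|(\mathbb 1-\Lambda_m)v_m\|^2\le\mathbb E\|(\mathbb 1-T)v_m\|^2\le\varepsilon .\tag{8}$$

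*4) False-identification error.* Let $m'\ne m$ and condition on $v_m$. Then $\|\Lambda_mv_{m'}\|^2$ is distributed as $\sum_ia_i\xi_i$, where the $\xi_i$ are independent standard exponential variables and the $a_i$ are the eigenvalues of $\Sigma^{1/2}\Lambda_m\Sigma^{1/2}$.

We have $a_i\le1/W$, so $\mathbb Ee^{Wa_i\xi_i/2}\le e^{Wa_i}$. By (7) and Markov's inequality,
$$\Pr\{\|\Lambda_mv_{m'}\|^2>1/n\}\le\exp\Big(-\frac W{2n}+W\nu e^{-t}\Big)\le e^{-W/(4n)} .$$
By the union bound, with probability tending to one no pair exceeds $1/n$.

*5) Leakage.* If $u$ is a circular Gaussian vector on $X\otimes Y$ with covariance $C$, Wick's formula gives
$$\mathbb E\|u_X-\mathbb Eu_X\|_2^2=\|\operatorname{tr}_XC\|_2^2 .\tag{9}$$
Write $v=v_m$ and $T=\sum_kT_k\otimes Q_k$. Apply (9) with $X=E^n$ and $u=\zeta^{-1/4}Tv$. Then
$$\operatorname{tr}_{E^n}C=\sum_kz_k^{-1/2}\,T_k\operatorname{tr}_{E^n}(Q_k\Sigma)\,T_k .$$
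We have $0\le\operatorname{tr}_{E^n}(Q_k\Sigma)\le\mathbb 1_{RK}\otimes\rho_B^{\otimes n}/(r\kappa)$. By (6), the $k$th term has operator norm at most $e^{-t}z_k^{1/2}$. Its trace is at most $z_k^{-1/2}$, so its Hilbert–Schmidt norm is at most $e^{-t/2}$. Now (1) gives
$$\mathbb E\|(Tv)_{E^n}-\mathbb E(Tv)_{E^n}\|_1\le\nu e^{-t/2}.$$
Furthermore, $\mathbb E\|v_{E^n}-(Tv)_{E^n}\|_1\le2\sqrt\varepsilon$ and $\|\mathbb Ev_{E^n}-\zeta\|_1\le\varepsilon$. Hence
$$\mathbb E\|v_{E^n}-\zeta\|_1\le\nu e^{-t/2}+4\sqrt\varepsilon+\varepsilon .\tag{10}$$

*6) Encoding and expurgation.* Applying (9) with $X=K$ gives
$$\mathbb E\|v_K-\mathbb 1/\kappa\|_1\le\sqrt{\kappa e^{-h}}+\varepsilon .\tag{11}$$
This is negligible, because Lemma 1 gives $\log\kappa=O(nx)$ and $h=nx\log(1/x)+O(nx)$.

By Markov's inequality, with probability tending to one, at least half of the vectors make all three quantities under the expectations in (8), (10) and (11) at most $n^{-6}$. Fix such a codebook in which Step 4 also succeeds, and keep these vectors.

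For each kept vector, take a Schmidt decomposition $v=\sum_{i\le\kappa}\sqrt{p_i}\,|k_i\rangle|w_i\rangle$ between $K$ and $RA^n$. It can be given $\kappa$ terms because $\kappa\le e^h\le\dim A^n$. Replacing every $p_i$ by $1/\kappa$ gives a unit vector $\hat v$ with
$$\|\hat v-v\|^2\le\sum_i|p_i-1/\kappa|\le n^{-6}.$$
Since $\hat v_K=\mathbb 1/\kappa$, Alice can prepare $\hat v$ by an isometry on her half of the key. She then discards $R$.

Both error probabilities are now at most $2/n$. Willie's state is within $O(n^{-3})$ of $\rho_Z^{\otimes n}$ in trace norm. By Fannes' inequality and $\|\log\sigma_Z^{\otimes n}\|_\infty=O(n)$, his divergence is at most $(1-\frac1n)\delta_n+O(n^{-2})\le\delta_n$.

Finally, $\log\log M\ge\log W-O(\log n)$, and (5) completes the proof. ∎

To obtain the direct part, take $\rho\in\mathcal F_n$ with $x+y=g$, so that $x\ge g/2$. Replace it by $(1-\frac1n)\rho+\frac1n|0\rangle\langle0|$. By convexity, the new state meets the divergence hypothesis of Lemma 2. The replacement changes $nx$ by at most $1$ and $nI(\rho)$ by $O(\log n)$. Lemma 2 then gives
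$$\log\log M\ge\Phi_n-O(L),\qquad\log\kappa=O(L).\tag{12}$$
By (4), $L=o(\Phi_n)$. ∎

### C. Two Tools for the Converse

The first tool shows that a constant overlap with a short list of states suffices to bound $M$.

**Lemma 3.** *Let $\beta\ge0$ with $\operatorname{tr}\beta\le1$, and let $a>0$. If $4\sqrt\lambda\le a^2$, at most $2/a^2$ messages of an ESID code satisfy $F(\omega_{m,KB^n},\beta)\ge a$.*

*Proof.* Suppose that there are $k$ such messages. By Uhlmann's theorem, their output states have purifications $w_m$ whose inner products with a fixed purification of $\beta$ are at least $a$. Inserting $\Lambda_m+(\mathbb 1-\Lambda_m)$ gives $|\langle w_m|w_{m'}\rangle|\le2\sqrt\lambda$ for $m\ne m'$. Thus
$$k^2a^2\le\Big\|\sum_mw_m\Big\|^2\le k+2\sqrt\lambda\,k^2\le k+k^2a^2/2.\qquad∎$$

For the second tool, fix a pure state $\psi$ near $|0\rangle\langle0|$. Decompose $B\otimes E$ into
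$$\mathcal H_0=\mathbb C\,V|\psi\rangle,\qquad\mathcal H_1=(\Pi B\otimes E)\ominus\mathcal H_0,\qquad\mathcal H_2=(\mathbb 1-\Pi)B\otimes E .$$
On $n$ letters, let the observable $N$ count the letters outside $\mathcal H_0$, and let $N'$ count those in $\mathcal H_2$. They commute, and $N'\le N$. Put
$$\theta=\psi_B+g(\mathbb 1-\Pi),\qquad\Theta=\mathbb 1_K\otimes\theta^{\otimes n}.$$
Then $\operatorname{tr}\Theta\le\kappa e^{dL}$.

**Lemma 4.** *If $v\in K\otimes(B\otimes E)^{\otimes n}$ lies in the spectral subspace $\{N\le L_1,\ N'\le L_2\}$, then*
$$\|v_{KB^n}\|_\Theta\le\Gamma\|v\|^2,\qquad\Gamma=(4d/\sqrt\mu)^{L_1}\,g^{-L_2/2}.$$

*Proof.* First let $\kappa=1$. View $v$ as a matrix from $E^n$ to $B^n$, and set $Y=(\theta^{-1/4})^{\otimes n}v$. Then $\|v_{B^n}\|_\Theta=\|Y\|_4^2$.

Choose an orthonormal basis $(G_a)$ of $B\otimes E$ adapted to the decomposition, with $G_0=V|\psi\rangle$. View its elements as matrices and put $F_a=\theta^{-1/4}G_a$. Since $F_0F_0^\dagger=\psi_B^{1/2}$, we have $\|F_0\|_4=1$ and
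$$\operatorname{tr}F_0^\dagger F_0F_0^\dagger F_a=\operatorname{tr}G_0^\dagger\Pi G_a=0\qquad(a\ne0).\tag{13}$$

Expand in the last letter: $Y=Y_0\otimes F_0+Y'$, where $Y'=\sum_{a\ne0}Y_a\otimes F_a$. Let $p=\|Y_0\|_4$ and $p'=\|Y'\|_4$. In $\operatorname{tr}(Y^\dagger Y)^2$, the terms of first order in $Y'$ vanish by (13). Hölder's inequality bounds the others, so
$$\|Y\|_4^4\le p^4+6p^2p'^2+4pp'^3+p'^4\le(p^2+4p'^2)^2 .$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|Y\|_4^2\le\sum_ac_a\|Y_a\|_4^2,\qquad c_0=1,\quad c_a=4d\,\|F_a\|_4^2\ \ (a\neq0).$$
Here $c_a\le4d/\sqrt\mu$ on $\mathcal H_1$ and $c_a\le4d/\sqrt g$ on $\mathcal H_2$. Induction on $n$ gives
$$\|Y\|_4^2\le\sum_{a_1,\dots,a_n}|v_{a_1\dots a_n}|^2\prod_ic_{a_i}\le\Gamma\|v\|^2 .$$

For general $\kappa$, expand $v$ in a basis of $K$, with corresponding matrices $Y^{(k)}$. Then $\|Y\|_4^2=\|\sum_kY^{(k)\dagger}Y^{(k)}\|_2\le\sum_k\|Y^{(k)}\|_4^2$. ∎

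### D. Proof of Theorem 1: Converse Part

Fix $\eta\in(0,1]$, and put $p=\eta^2/6$ and $\varepsilon=p^2/20$.

*1) Truncation.* Fix a message $m$. Let $\bar\rho$ be the average of the $n$ single-letter marginals of $\omega_m$. Subadditivity of entropy and convexity of $D$ give
$$nD(\bar\rho_Z\|\sigma_Z)\le D(\omega_{m,Z^n}\|\sigma_Z^{\otimes n})\le\delta_n ,$$
so $\bar\rho\in\mathcal F_n$. Define $N,N',\Theta$ from the top eigenvector of $\bar\rho$. In the output of $\omega_m$, the observables $N$ and $N'$ have means $nx$ and $ny$, whose sum is at most $L$.

By Markov's inequality, $N+N'\le(1+\eta)L$ with probability at least $\eta/2$. On this event $N'\le L$, so $\lceil N'/(\eta L)\rceil$ takes at most $3/\eta$ values. Take the most likely value $i$ and set
$$L_2=i\eta L,\qquad L_1=(1+2\eta)L-L_2 .$$
The projector $P$ onto $\{N\le L_1,\ N'\le L_2\}$ then has probability at least $p$.

Let $\Omega$ purify the output of $\omega_m$ on $KB^nE^n$, and let $\beta_m=(P\Omega)_{KB^n}$. By Uhlmann's theorem,
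$$F(\omega_{m,KB^n},\beta_m)\ge\langle\Omega|P|\Omega\rangle\ge p .\tag{14}$$

*2) Sampling.* The operator $\beta_m$ is a convex combination of operators $v_{KB^n}$ with $\|v\|\le1$ and $Pv=v$. Draw $k$ of them independently. By (1) and Lemma 4, their average has expected trace-norm distance at most $\Gamma\sqrt{\kappa e^{dL}/k}$ from $\beta_m$. Hence $\beta_m$ is within $\varepsilon$ of an average of
$$k=\lceil\kappa e^{dL}\Gamma^2/\varepsilon^2\rceil\le\kappa\,e^{L_2\ell+O(L)}$$
such operators.

*3) Discretization.* For a fixed $\psi$, the subspace $\{N\le L_1\}$ has dimension at most
$$\kappa\sum_{j\le L_1}\binom njd^j\le\kappa\,g^{-L_1}(1+dg)^n\le\kappa\,e^{L_1\ell+dL}.$$
The subspace for any other $\psi$ is its image under $u^{\otimes n}$, for a unitary $u$ on $B\otimes E$.

Combine an $\varepsilon$-net of the unit ball of one subspace with an $(\varepsilon/n)$-net of the unitary group. This gives a set $\mathcal N_i$ of vectors of norm at most one that approximates all these unit balls within $2\varepsilon$. It depends on $m$ only through $i$, and
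$$\log|\mathcal N_i|\le\kappa\,e^{L_1\ell+O(L)} .$$
Replacing the $k$ sampled vectors by points of $\mathcal N_i$ gives an operator $\hat\beta_m\ge0$ with $\operatorname{tr}\hat\beta_m\le1$ and $\|\hat\beta_m-\beta_m\|_1\le5\varepsilon=p^2/4$.

*4) Counting.* The Powers–Størmer inequality $\|\sqrt\alpha-\sqrt\beta\|_2^2\le\|\alpha-\beta\|_1$ and (14) give $F(\omega_{m,KB^n},\hat\beta_m)\ge p/2$. For large $n$, Lemma 3 shows that at most $8/p^2$ messages share one value of $\hat\beta_m$. For each $i$ there are at most $|\mathcal N_i|^k$ such values. Therefore
$$\log\log M\le(1+2\eta)L\ell+2\log\kappa+O(L).$$
Use (4), let $n\to\infty$, and then let $\eta\to0$. ∎

### E. Proof of Theorem 2

Put $t_n=\sqrt{2\delta_n/n}$ and $a=\max_{\mathcal T}(1+f)/q$. We show that $g\sim at_n$.

For the upper bound, write $\rho\in\mathcal F_n$ in block form,
$$\rho=(1-s)|0\rangle\langle0|+s\tau+|u\rangle\langle0|+|0\rangle\langle u|,\qquad\tau\in\mathcal T,\ u\perp|0\rangle .$$
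By (3), $sq(\tau)\le(1+o(1))t_n$. Regularity gives $s=O(t_n)$. Clearly $x\le s$. Since $(\mathbb 1-\Pi_0)V|0\rangle=0$, Ky Fan's principle gives $y'\le\operatorname{tr}(\mathbb 1-\Pi_0)\rho_B=sf(\tau)$. By Lemma 1, $x+y\le(a+o(1))t_n$.

For the lower bound, fix $\tau$ and let $u$ attain $q(\tau)$. Let $\rho_s$ be the normalization of
$$(|0\rangle+s|u\rangle)(\langle0|+s\langle u|)+s\tau .$$
Then $\|(\rho_s)_Z-\sigma_Z\|_*=sq(\tau)+O(s^2)$. First-order perturbation theory gives $x=s+O(s^2)$ and $|\psi\rangle=|0\rangle+s|u\rangle+O(s^2)$. Hence $\rho_s-(1-x)\psi=s\tau+O(s^2)$ and $\Pi=\Pi_0+O(s)$, so
$$y=sf(\tau)+O(s^2).$$
By (3), the hypotheses of Lemma 2 hold for $\rho_s$ with a suitable $s\sim t_n/q(\tau)$. Taking a maximizing $\tau$ proves $g\sim at_n$.

Now $\ell\sim\frac12\log n$, and (4) gives $\Phi_n\sim(a/\sqrt2)\sqrt{n\delta_n}\log n$. Theorem 1 and (12) prove the first assertion.

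For the second, it suffices to show that $I_c(\rho_s)\ge cs$ for some $c>0$ whenever $\tau\in\mathcal T_+$. Lemma 2 then gives a keyless code with the stated rate. If $f(\tau)>0$, the inequality follows from Lemma 1.

Under the support condition, every state $\omega$ on $A^n$ with average letter $\bar\rho$ satisfies
$$H(\omega_{B^n})-H(\omega_{E^n})=n\operatorname{tr}\bar\rho J-D(\omega_{B^n}\|\sigma_B^{\otimes n})+D(\omega_{E^n}\|\sigma_E^{\otimes n}).\tag{15}$$
For $n=1$ and $\omega=\rho_s$, both divergences are $O(s^2)$. Since $J|0\rangle=0$, we obtain $I_c(\rho_s)=s\operatorname{tr}\tau J+O(s^2)$. ∎

### F. Proof of Corollary 1

By continuity, $\mathsf C=\mathsf C^{\rm key}$ whenever $\mathcal T_+$ is dense in $\mathcal T$. The preceding proof also shows that the quantum capacity is positive whenever $\mathcal T_+$ is nonempty.

If the support condition fails, then $f$ is affine, nonnegative and not identically zero on $\mathcal T$. So $\mathcal T_+$ is dense.

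Now let the channel be degradable and satisfy the support condition. Applying (15) to pure single-letter inputs gives $J\ge0$. If $J\ne0$, then $\mathcal T_+$ is dense.

Suppose $J=0$. Data processing makes the right side of (15) nonpositive. The left side is nonnegative, by data processing applied to the mutual information with a purifying system. So both sides vanish. The quantum capacity is then zero, and the two divergences in (15) coincide. This proves parts 1 and 2.

In both cases of part 3, every keyless codeword therefore satisfies $D(\omega_{m,B^n}\|\sigma_B^{\otimes n})\le\delta_n$. Since $-2\log F\le D$, Lemma 3 with $\beta=\sigma_B^{\otimes n}$ gives $M\le2e^{\delta_n}$ for large $n$. ∎

### G. Proof of Theorem 3

*Parts 1 and 2.* Average the input letter over positions, messages and the classical key. The result lies in $\mathcal F_n$. Use its top eigenvector to define $N,N',\Theta$ for the whole code. The means of $N$ and $N'$ are at most $L$ and $L/2$.

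Fix $\eta\in(0,1]$, and put $L_1=4L/\eta$ and $L_2=(\frac12+\eta)L$. By Markov's inequality, the projector $P$ onto $\{N\le L_1,\ N'\le L_2\}$ has average probability at least $p=\eta/4$.

Let $\Omega_m$ purify the output for message $m$, and put $\beta_m=(P\Omega_m)_{KB^n}$. Writing $\mathbb E$ for the average over the message and the classical key, we have
$$p\le\mathbb E\langle P\Omega_m|\Omega_m\rangle\le(\mathbb E\operatorname{tr}\Lambda_m\beta_m)^{1/2}+\sqrt\lambda .$$
Lemma 4 and the Cauchy–Schwarz inequality give
$$\operatorname{tr}\Lambda_m\beta_m\le\Gamma\,\|\Theta^{1/4}\Lambda_m\Theta^{1/4}\|_2\le\Gamma\sqrt{\operatorname{tr}\Theta\Lambda_m}.$$
Since $\sum_m\Lambda_m\le\mathbb 1$, it follows for large $n$ that $p^2/4\le\Gamma\sqrt{\operatorname{tr}\Theta/M}$. Hence
$$\log M\le L_2\ell+\log\kappa+O(L).$$
Part 1 follows from (4), as $\eta$ is arbitrary. Under the support condition $N'=0$, so we may take $L_2=0$. For a regular channel $L=O(\sqrt{n\delta_n})$, which proves part 2.

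*Part 3.* Repeat Section VI-D with $\kappa=1$, $L_1=2L$ and $L_2=0$. The vectors sampled in Step 2 can now be taken of the form $PV^{\otimes n}(\varphi_1\otimes\dots\otimes\varphi_n)$ with unit vectors $\varphi_i$.

Such a vector is determined within $\varepsilon$ by specifying $\psi,\varphi_1,\dots,\varphi_n$ to a precision of order $\varepsilon/n$. The net in Step 3 can therefore be chosen with $\log|\mathcal N|=O(n\log n)$. Since $k=e^{O(L)}$, Step 4 gives $\log\log M\le O(L)$. ∎

### H. Proof of Proposition 1

We use the substate theorem [24]. For all $\varepsilon,\delta>0$ there is a dimension-independent $b$ such that $D(\omega\|\sigma)\le\delta$ implies $F(\omega,\tilde\omega)\ge1-\varepsilon$ for some state $\tilde\omega\le b\sigma$.

By Uhlmann's theorem, every $\omega_{m,KZ^n}$ is therefore within $1/8$ in trace norm of a state $\tilde\omega$ with $\tilde\omega_{Z^n}\le b\sigma_Z^{\otimes n}$, for a constant $b$. Since $\tilde\omega\le\kappa\,\mathbb 1_K\otimes\tilde\omega_{Z^n}$,
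$$\|\tilde\omega\|^2_{\mathbb 1\otimes\sigma_Z^{\otimes n}}\le\kappa b .$$

The support condition holds because $\sigma_Z>0$. On each of $Z$ and $B$, the operators split orthogonally into multiples of the idle output and traceless operators. The map $\mathcal D$ respects this splitting. By (1), the part of $\mathcal D^{\otimes n}(\tilde\omega)$ with more than $w$ traceless factors has trace norm at most $\kappa\sqrt b\,s^w$. This is below $1/8$ for some $w=O(1+\log\kappa)$.

Thus all of Bob's states are within $1/4$ of a real vector space of dimension at most $\kappa^2(nd^2)^w$. For $\lambda\le1/8$ they are pairwise at trace-norm distance at least $3/2$. Their approximants are $1$-separated in a ball of radius $5/4$. A volume comparison gives $\log M\le\kappa^2(nd^2)^w\log4$. ∎

## VII. Summary and Discussion

Under (A1) and (A2), and with a negligible entangled key, the size of effectively secret identification codes is governed by the quantum mutual information. Asymptotically, the optimal $\log\log M$ is at least twice the length of any covertly transmissible message.

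On regular channels with the support condition, the ratio is at least of order $\log n$. This gain needs no key if the channel is degradable with positive quantum capacity. A keyless code can obtain it only through entanglement between channel uses.

The keyless capacity remains open for general channels with the support condition. Theorem 2 leaves a gap when no maximizing $\tau$ lies in the closure of $\mathcal T_+$, much like the gap between the bounds of [1]. When a key is required, Proposition 1 determines its order for strictly degraded receivers, but not its constant. Our converses assume vanishing errors. We have not treated mixed idle states, infinite-dimensional channels, or weaker wardens for which (A1) fails, such as the depolarizing model of [14].
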